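\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\title{Top-$k$ Sparsified SGD Is Sublinear in the Compression Ratio\\ on Convex Problems of Bounded Hessian Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$k$ sparsification with error compensation (TopK-SGD) is usually analyzed through a contraction factor of order $1/c$, where $c=d/k$ is the compression ratio. This leads to iteration bounds that are at least linear in $c$, as for random selection (RandK-SGD). We prove bounds that are sublinear in $c$ for the unmodified algorithm, with a tuned and decaying learning rate and with workers that sample from a common distribution. On convex problems whose Hessians are dominated by a matrix of bounded trace, with a bounded second moment of the gradients and a bounded minimizer, TopK-SGD reaches any fixed accuracy in $\tilde O(c^{7/8})$ iterations. With a fixed number of workers, RandK-SGD needs $\Omega(c)$. If the curvature is spread evenly over the coordinates, the bound improves to $\tilde O(\sqrt c)$, which is tight up to logarithms. If the noise is also sub-Gaussian and evenly spread, it improves to $\mathrm{polylog}(c)$. The last two bounds also hold for finding stationary points of non-convex functions. The dependence on the inverse accuracy is a polynomial of high degree in the convex case and is exponential in the non-convex case. Weight decay lowers it to cubic for convex problems in the sub-Gaussian setting when $c$ is large. The proofs treat the squared norm of the transmitted vector as a kinetic energy, which the decay of the learning rate dissipates.
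\end{abstract}

\section{Introduction}
Consider $P$ workers that jointly minimize a loss $f:\R^d\to\R$. At iteration $t$, worker $p$ computes an unbiased stochastic gradient $g_t^p=\nabla f(x_t)+\xi_t^p$. Distributed SGD without compression (Dense-SGD) sets $x_{t+1}=x_t-\eta_t\bar g_t$, where a bar denotes the average over the workers. TopK-SGD sends only the $k$ entries of largest magnitude and keeps the others in a residual:
\begin{equation}\label{equ:topk}
u_t^p=e_t^p+g_t^p,\qquad v_t^p=\Top_k(u_t^p),\qquad e_{t+1}^p=u_t^p-v_t^p,\qquad x_{t+1}=x_t-\eta_t\bar v_t .
\end{equation}
We take $e_0^p=0$ and $x_0=0$. Exactly $k$ indices are selected at each iteration, with ties broken arbitrarily. RandK-SGD selects the $k$ indices uniformly at random instead. We write $c=d/k$ and $\ell=1+\ln c$.

The standard theory \citep{stich2018,karimireddy2019} uses one property of the compressor,
\begin{equation}\label{equ:contraction}
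\|u-\Top_k(u)\|^2\le(1-\delta)\|u\|^2,\qquad \delta=1/c .
\end{equation}
It yields $O(c/\varepsilon+1/\varepsilon^2)$ iterations for accuracy $\varepsilon$ on smooth problems \citep{stich2019}. Random selection satisfies (\ref{equ:contraction}) in expectation, so this theory gives the two methods the same bound. Moreover, $c$ iterations already send as many entries as one dense gradient.

\citet{shi2019} asked for a theory that tells the two methods apart. In their experiments with $c=1000$, TopK-SGD stays close to Dense-SGD and RandK-SGD does not. They observed that the coordinates of the gradients have bell shaped histograms, and under a convexity hypothesis on the sorted entries they improved $\delta$ to $(2c-1)/c^2$. This changes the constant in the iteration bound and leaves its order in $c$ unchanged. Even for an exactly Gaussian histogram, the $k$ largest entries carry only a fraction $O(\ell/c)$ of the squared norm. A better value of $\delta$ therefore cannot remove the factor $c$ for such gradients.

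We study the same quantity $\|\Top_k(u)\|^2$ as \citet{shi2019}, and use it as an energy. Up to error terms, the loss can rise only by drawing on this energy. The error terms can be small even when nearly all of the gradient is still in the residual.

\textbf{Contributions.} (1) We prove a deterministic energy inequality for $\Top_k$ with error compensation, valid for every input sequence (Lemma~\ref{lem:energy}). (2) For convex problems with bounded Hessian trace, bounded gradient moment and a bounded minimizer, we show that (\ref{equ:topk}) with a tuned learning rate reaches a fixed accuracy in $\tilde O(c^{7/8})$ iterations (Theorem~\ref{thm:convex}). These assumptions do not depend on the basis, and they allow dense gradients. When $c$ is large, each worker sends fewer than $d$ entries in the whole run. Evenly spread curvature lowers the bound to $\tilde O(\sqrt c)$, and evenly spread sub-Gaussian noise lowers it further to $\mathrm{polylog}(c)$. These two cases extend to non-convex losses (Theorem~\ref{thm:nonconvex}). (3) With weight decay we obtain a cubic dependence on $1/\varepsilon$ for convex problems in the sub-Gaussian setting with large $c$ (Theorem~\ref{thm:decay}). (4) We show that RandK-SGD needs $\Omega(c/P)$ iterations on the general class and that the exponent $1/2$ is exact. We also give convex quadratics on which TopK-SGD with weight decay is exponentially faster than both RandK-SGD and Dense-SGD (Theorem~\ref{thm:lower}).

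Throughout, all workers have the same mean gradient, and we claim no speedup in $P$.

\section{Related Work}
\textbf{Gradient Sparsification.} Error compensation goes back to \citet{seide2014}. Its analysis for sparsification began with \citet{stich2018} and \citet{alistarh2018}. \citet{stich2019} obtained the linear dependence on $1/\delta$ quoted above, and \citet{thomsen2026} give tight analyses over the class of contractive compressors. That class contains random selection, so by Theorem~\ref{thm:lower} no analysis of the whole class can give our bounds. \citet{richtarik2023} showed that EF21 with $\Top_k$ can communicate less than gradient descent when each feature is held by few workers. \citet{sahu2021} analyze a fixed threshold through a bound on the absolute error. \citet{moayedikia2026} bounds the residual independently of the dimension for a different recursion, with compressed momentum and decayed feedback. Other algorithms are known to need communication sublinear in $d$, including sparsified mirror descent \citep{acharya2019} and random projections under a Hessian trace bound \citep{yue2023}. Our results concern the recursion (\ref{equ:topk}) itself, for which we know of no earlier bound sublinear in $c$ that allows dense gradients.

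\textbf{Gradient Distribution.} \citet{shi2019} and \citet{beznosikov2020} use the distribution of the coordinates to estimate how much of a vector $\Top_k$ retains. A heavier tail helps in those estimates. In our bounds a light tail helps, because it limits the harm done by one sparse update.

\textbf{Energy Methods.} We borrow several ideas. Descent with a general convex kinetic energy is due to \citet{maddison2018}, and \citet{chen2024} used it to analyze the Lion optimizer with weight decay. Lyapunov functions for friction of order $1/t$ appear in \citet{su2016}. The dual norm below is the $k$-support norm of \citet{argyriou2012}. The proof of Theorem~\ref{thm:decay} starts from the averaging inequality of \citet{cutkosky2019}. If the residual were never reset, that iteration would be a conditional gradient method with averaged gradients \citep{lan2013}, and its cubic rate is the one known for stochastic methods of that type \citep{mokhtari2020}. The new steps are the energy inequality in the presence of resets and noise, and its use when the coordinates have very different scales.

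\section{Study on the Energy of TopK-SGD}
\subsection{Gradient Distribution}\label{sec:assumptions}
Let $\|z\|_{(k)}=\|\Top_k(z)\|$, where $\|\cdot\|$ is the $\ell_2$-norm, and let $\|\cdot\|_*$ be its dual norm. For $m\ge d$ we set $\|z\|_{(m)}=\|z\|$. For integers $h\ge1$,
\[
\|z\|\le\sqrt c\,\|z\|_{(k)},\qquad \|z\|\le\|z\|_*\le\sqrt c\,\|z\|,\qquad \|z\|_{(kh)}\le\sqrt h\,\|z\|_{(k)},
\]
and $\|z\|_*=\|z\|$ if $z$ is $k$-sparse. Put $N_t=(\avg_p\|v_t^p\|^2)^{1/2}$. Then
\begin{equation}\label{equ:norms}
\|\bar v_t\|_*\le N_t,\qquad \|\bar u_t\|_{(k)}\le N_t,\qquad \|\bar e_{t+1}\|_{(k)}\le N_t .
\end{equation}
We assume that $f$ is differentiable and bounded below, and write $F=f-\inf f$. Let $\mathcal F_t$ be the history before iteration $t$, so that $\E[\xi_t^p\mid\mathcal F_t]=0$. The letter $C$ denotes an absolute constant whose value may change between occurrences. Our basic assumptions are the following.

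\begin{itemize}
\item[(A1)] There is $a\in\R_+^d$ such that $|\partial_if(x)-\partial_if(y)|\le a_i\|x-y\|_a$ for all $i,x,y$, where $\|z\|_a=\sum_i a_i|z_i|$.
\item[(A2)] $\|a\|\le1$, $F(x_0)\le1$, $\|\nabla f\|\le1$ everywhere, and $\E[\|g_t^p\|^2\mid\mathcal F_t]\le1$.
\end{itemize}
If $-H\preceq\nabla^2f\preceq H$ for a fixed matrix $H$, then (A1) holds with $a_i=\sqrt{H_{ii}}$, and $\|a\|^2=\operatorname{tr}H$ in every orthonormal basis. Any finite bounds can be brought to the form (A2) by rescaling $x$ and $f$. Write $L_k=\|a\|_{(k)}^2$, so that $\|z\|_a\le\sqrt{L_k}\|z\|_*$. Integrating (A1), and then minimizing over one coordinate, gives
\begin{equation}\label{equ:taylor}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\tfrac12\|y-x\|_a^2,\qquad |\partial_if(x)|\le a_i\sqrt{2F(x)} .
\end{equation}

The next two assumptions describe gradients with light-tailed histograms. They are conditions on the problem, and they say nothing about the residuals. Let $B\ge1$.
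\begin{itemize}
\item[(B1)] $\|a\|_{(k)}^2\le B/c$.
\item[(B2)] There is $\sigma\in\R_+^d$ with $\|\sigma\|_{(k)}^2\le B/c$ and $\E[\exp(z\xi_{t,i}^p)\mid\mathcal F_t]\le\exp(z^2\sigma_i^2/2)$ for all $z\in\R$.
\end{itemize}
The coordinates may be correlated in any way. If all the scales $a_i,\sigma_i$ are $O(d^{-1/2})$, then $B=O(1)$. If the sorted scales have a Gaussian profile, meaning that the $i$-th largest square is $O((1+\ln(d/i))/d)$, then $B=O(\ell)$. For example, a linear model with features $\varphi$, with $\E\|\varphi\|^2\le1$, $F(0)\le1$ and a loss whose first two derivatives are bounded by one, satisfies (A1) and (A2). It also satisfies (B1) and (B2) if $|\varphi_i|\le\sqrt{B/d}$.

We attach an exponent $\alpha$ to each set of assumptions.
\begin{center}
\begin{tabular}{|c|l|c|}\hline
Case & Assumptions & $\alpha$\\\hline\hline
(i) & (A1), (A2); we put $B=1$ & $7/8$\\\hline
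(ii) & (A1), (A2), (B1) & $1/2$\\\hline
(iii) & (A1), (A2), (B1), (B2) & $0$\\\hline
\end{tabular}
\end{center}

\subsection{Theoretical Analysis and Results}
\textbf{Energy estimation of $\Top_k$.} Consider one worker and drop the index $p$. The function $\frac12\|u\|_{(k)}^2$ is convex, and $\Top_k(u)$ is a subgradient at $u$. Since $g_t=u_t-e_t$ and $\|e_t\|_{(k)}\le\|v_{t-1}\|$,
\[
\ip{g_t}{v_t}\ge\tfrac12\|v_t\|^2-\tfrac12\|v_{t-1}\|^2 .
\]
Without noise, $\eta_t\ip{g_t}{v_t}$ is the first-order decrease of the loss. So $F(x_{t+1})+\frac12\eta_t\|v_t\|^2$ behaves like the total energy of a mechanical system, and lowering $\eta_t$ removes kinetic energy. With noise this inequality is too weak, because $v_t$ is correlated with $\xi_t$. We need a version in which the noise is averaged over many iterations.

Fix an integer $h\ge1$. Divide time into blocks $\cI_j=\{jh,\dots,(j+1)h-1\}$, and let $\cW_j=\cI_{j-1}\cup\cI_j$ with $\cI_{-1}=\emptyset$. For a sequence of vectors $z_t$, define the vector $\var_j(z)$ by
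\[
\var_j(z)_i^2=\max\sum_{\Delta}\Big(\sum_{t\in\Delta}z_{t,i}\Big)^2 ,
\]
where the maximum is over families of disjoint intervals $\Delta\subseteq\cW_j$. Each entry is a seminorm in $z$ and is at most $\sum_{t\in\cW_j}|z_{t,i}|$.

Fix $M\in\R^d$, put $\beta=\var_j(g-M)$, and suppose that index $i$ is selected at time $t\in\cI_j$. Let $t'$ be its previous selection time, with $t'=-1$ if there is none. Call the selection \emph{long} if $t-t'>h$ and \emph{short} otherwise. Only the first selection of $i$ in the block can be long.

For a long selection, $u_{t,i}-u_{t-h,i}$ is the sum of the last $h$ gradient entries, so it is within $\beta_i$ of $hM_i$. Therefore
\begin{equation}\label{equ:long}
M_iu_{t,i}\ge\frac{u_{t,i}(u_{t,i}-u_{t-h,i})-\beta_i|u_{t,i}|}{h}\ge\frac{u_{t,i}^2-u_{t-h,i}^2}{2h}-\frac{\beta_i|u_{t,i}|}{h}.
\end{equation}
For the short selections of $i$ in the block, the intervals $(t',t]$ are consecutive and lie in $\cW_j$. Let their lengths be $m_1,m_2,\dots\le h$, and write the transmitted values as $m_lM_i+z_l$. Then $|\sum_lz_l|\le\beta_i$ and $\sum_lz_l^2\le\beta_i^2$. Since $(m_lM_i+z_l)^2/(2h)\le m_lM_i^2+z_l^2/h$, we get
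\begin{equation}\label{equ:short}
\sum_{\rm short}M_iu_{t,i}\ge\sum_lm_lM_i^2-|M_i|\beta_i\ge\sum_{\rm short}\frac{u_{t,i}^2}{2h}-\frac{\beta_i^2}{h}-|M_i|\beta_i .
\end{equation}
At most $k$ indices are selected at time $t$. Their values $u_{t-h,i}^2$ thus add up to at most $\|v_{t-h}\|^2$, by the definition of $\Top_k$. Adding (\ref{equ:long}) and (\ref{equ:short}) over the block proves the following lemma.

\begin{lemma}\label{lem:energy}
Apply $\Top_k$ with error compensation to any sequence $g_t$. Let $q_j^2=\frac1h\sum_{t\in\cI_j}\|v_t\|^2$ and $q_{-1}=0$. Let $A$ be the set of indices selected during $\cI_j$, and let $\tilde v_i$ be the first value sent for $i\in A$ in this block. For every $M\in\R^d$, with $\beta=\var_j(g-M)$,
\begin{equation}\label{equ:energy}
\sum_{t\in\cI_j}\ip{M}{v_t}\ge\frac{q_j^2-q_{j-1}^2}{2}-\sum_{i\in A}\beta_i\Big(|M_i|+\frac{|\tilde v_i|+\beta_i}{h}\Big).
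\end{equation}
\end{lemma}
Note that $|A|\le kh$ and $\|\tilde v\|\le\sqrt h\,q_j$, and that $d$ does not appear in (\ref{equ:energy}).

\textbf{Energy of TopK-SGD.} We return to $P$ workers, and from now on $q_j^2=\frac1h\sum_{t\in\cI_j}N_t^2$. For positive integers $J_0$ and $\Lambda$, let $T_0=hJ_0$, $J=\Lambda J_0$ and $T=hJ=\Lambda T_0$. We use the learning rate
\begin{equation}\label{equ:schedule}
\eta_t=\eta\sqrt{T_0/n_t},\qquad n_t=t+T_0 .
\end{equation}
Define the iterate at the start of a block, the kinetic energy and the total energy by
\[
y_j=x_{jh},\qquad \kappa_j=\tfrac12\eta_{jh}q_j^2,\qquad \cE_j=F(y_j)+\kappa_{j-1},\qquad\kappa_{-1}=0 .
\]
We apply Lemma~\ref{lem:energy} with $M=\nabla f(y_{j+1})$. Under (B1) the error terms are small because a sparse update has little effect on the gradient. In case (i) some coordinates may have large curvature. We then use the fact that the total magnitude sent for a coordinate is at most the total magnitude of its gradient entries. The result is proved in Appendix~\ref{app:prop}.

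\begin{proposition}\label{prop:energy}
Assume one of the cases (i)--(iii), and let $\Lambda\ge1$ and $\varepsilon\in(0,1/2]$. There are $h,J_0,\eta$, depending only on the case and on $c,B,\Lambda,\varepsilon$, such that
\[
T\le c^\alpha(B\ell\Lambda/\varepsilon)^C,\qquad \eta T_0\ge1,\qquad \eta T_0^2\ge c,
\]
and the following holds. There are random variables $\iota_j\ge0$ whose sum $I=\sum_{j<J}\iota_j$ satisfies $\E I\le\varepsilon$, and for all $j<J$ and $t\in\cI_j$,
\begin{equation}\label{equ:friction}
\cE_{j+1}\le\cE_j-\frac{h}{2n_{jh}}\kappa_{j-1}+\iota_j,\qquad \|x_t-y_{j+1}\|_a^2\le\iota_j .
\end{equation}
\end{proposition}

\textbf{Convergence Bound of TopK-SGD.} Inequality (\ref{equ:friction}) shows that the energy falls whenever the messages are large. Conversely, a gradient that stays large accumulates in the residual and makes the messages large. Combining the two facts in Appendix~\ref{app:main} gives our main results.

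\begin{theorem}\label{thm:convex}
Assume one of the cases (i)--(iii). Let $f$ be convex with a minimizer $\|x^*\|\le1$, and let $\varepsilon\in(0,1/2]$. There are $\eta,T_0,T$, depending only on the case and on $c,B,\varepsilon$, such that TopK-SGD with the schedule (\ref{equ:schedule}) satisfies, for any number of workers,
\[
\E F(x_T)\le\varepsilon,\qquad T\le c^\alpha\,(B\ell/\varepsilon)^C .
\]
\end{theorem}

\begin{theorem}\label{thm:nonconvex}
Assume case (ii) or (iii), with $f$ possibly non-convex, and let $\varepsilon\in(0,1/2]$. There are $\eta,T_0,T$, depending only on the case and on $c,B,\varepsilon$, such that TopK-SGD with the schedule (\ref{equ:schedule}) satisfies, for any number of workers,
\[
\min_{t<T}\E\|\nabla f(x_t)\|^2\le\varepsilon,\qquad T\le c^\alpha\,\ell^C\exp(C\sqrt B/\varepsilon).
\]
\end{theorem}

These theorems describe the dependence on $c$ at a fixed accuracy. The exponent $C$ in our proof is very large, so they improve on $c/\varepsilon+1/\varepsilon^2$ only when $c$ is large compared with $1/\varepsilon$. The learning rates in this regime exceed the value $O(1/c)$ that the contraction analysis allows. At a fixed accuracy and fixed $B$, and up to logarithms, $\eta$ is of order $c^{-3/4}$, $1$ and $c$ in the three cases.

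\subsection{TopK-SGD with Weight Decay}
Weight decay applied after aggregation needs no communication, and it gives a much better dependence on the accuracy. Replace the last update in (\ref{equ:topk}) by
\begin{equation}\label{equ:decay}
x_{t+1}=(1-\mu\eta_t)x_t-\eta_t\bar v_t,\qquad \eta_t=\frac{1}{\mu(t+h+1)} .
\end{equation}
The next theorem is proved in Appendix~\ref{app:decay}. It needs no normalization and no bound on the trace.

\begin{theorem}\label{thm:decay}
Let $f$ be convex with a minimizer $x^*$, and assume (A1). Let each $\xi^p_{t,i}$ be conditionally sub-Gaussian with parameter $\sigma_i$, as in (B2) but with $\sigma$ arbitrary. Let $T$ be a positive multiple of $h$, and put
\[
\cL=2+\log_2T,\qquad \hat\sigma^2=\ell\cL^2\|\sigma\|_{(k)}^2,\qquad D^2\ge\|x^*\|_*^2+T\cL\|x^*\|^2 .
\]
There is an absolute constant $C_0$ such that, for every positive $\mu\ge C_0hL_k\cL$, the iteration (\ref{equ:decay}) satisfies
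\[
\E F(x_T)\le C\Big(\frac{\mu D^2}{T}+\frac{\hat\sigma^2T}{\mu h}\Big).
\]
\end{theorem}

The error is thus $O(\varepsilon)$ if $h\ge\hat\sigma^2D^2/\varepsilon^2$, $T/h\ge C_0L_kD^2\cL/\varepsilon$ and $\mu=\varepsilon T/D^2$. Under (B1) and (B2) with $\|x^*\|\le1$, we may take $D^2=2c$ as long as $T\cL\le c$. Subject to this condition, $T=\tilde O(B^2/\varepsilon^3)$ iterations suffice. Without noise $T=\tilde O(B/\varepsilon)$ suffice, which is the order in $\varepsilon$ of uncompressed gradient descent.

\section{Comparison with RandK-SGD and Dense-SGD}
We compare the methods on explicit instances; we have run no experiments. The lower bounds allow any deterministic learning rates $\eta_t$ and any deterministic weight decay $x_t\mapsto(1-\omega_t)x_t$, including none.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] There is a convex instance of case (i), with $\|x^*\|=1$ and no noise, on which RandK-SGD has $\E F(x_T)\ge1/4$ for all $T\le c/(2P)$.
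\item[(b)] For $c\ge2$ there is a convex instance of case (ii), with $B=2$ and $\|x^*\|=1$, on which TopK-SGD has $F(x_T)>1/3$ and $\|\nabla f(x_T)\|^2=1/2$ for all $T<\sqrt{c-1}$.
\item[(c)] For $n\ge40$ let $m=n^7$, $d=m2^{n^3}$ and $k=1$. There is a convex quadratic with standard Gaussian noise on which the iteration (\ref{equ:decay}) attains $\E F(x_T)=O(\ln n/n)$ at $T=n^6\le(\log_2d)^2$, while RandK-SGD and Dense-SGD have $\E F(x_T)\ge1/4$ for all $T\le d/(2Pm^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi(z)=z^2/2$ for $|z|\le1$ and $\psi(z)=|z|-1/2$ otherwise. A coordinate of the model remains zero until some worker selects it.

(a) Let $f(x)=\psi(x^{(1)}-1)$, where $x^{(1)}$ is the first coordinate. It is selected within $T$ iterations with probability at most $TP/c\le1/2$. Otherwise $F(x_T)=1/2$.

(b) Let $z$ be the positive unit vector that is constant on the last $d-k$ coordinates and zero on the others. Put $f(x)=2^{-1/2}\psi(\ip zx-1)$, so that $a=2^{-1/4}z$ and $L_k\le2/c$. Let the noise have independent entries $\pm(2k)^{-1/2}$ on the first $k$ coordinates and vanish elsewhere. Then (A2) holds. Suppose that only the first $k$ coordinates were selected before iteration $t$. Their entries in $u_t^p$ then have magnitude $(2k)^{-1/2}$, and all other entries have magnitude $(t+1)(2(d-k))^{-1/2}$. The first $k$ are selected again if $t+1<\sqrt{c-1}$. By induction $\ip z{x_T}=0$.

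(c) Split the coordinates into groups $G_1,\dots,G_{d/m}$ of size $m$, and put
\[
f(x)=\frac12\sum_l\Big(\sum_{i\in G_l}x^{(i)}-\theta_l\Big)^2,\qquad \theta=(1,0,\dots,0).
\]
Let all noise entries be independent standard Gaussians. Then $a_i=\sigma_i=1$ and $L_1=1$. The minimizer that equals $1/m$ on $G_1$ and zero elsewhere has $\|x^*\|_*=1$ and $\|x^*\|^2=1/m$. Apply Theorem~\ref{thm:decay} with $h=n^5$, $D^2=2$ and $\mu=C_0h\cL$. This is allowed because $\cL\le n$. Since $\ell=O(n^3)$, both terms of the bound are $O(\cL/n)$.

RandK-SGD selects a coordinate of $G_1$ with probability at most $TPm/d\le1/2$, and otherwise $F(x_T)\ge1/2$. For Dense-SGD, all the group sums obey the same linear recursion. At time $T$ the $l$-th sum is $\sum_{t<T}b_t(m\theta_l-\zeta_{t,l})$, where $b_t=\eta_t\prod_{t<s<T}(1-\omega_s-m\eta_s)$ and the $\zeta_{t,l}$ are independent $N(0,m/P)$ variables. With $y=m\sum_tb_t$, the Cauchy--Schwarz inequality gives
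\[
\E F(x_T)=\frac{(1-y)^2}{2}+\frac{d}{2P}\sum_tb_t^2\ge\frac{(1-y)^2}{2}+\frac{d\,y^2}{2Pm^2T}\ge\frac{(1-y)^2+y^2}{2}\ge\frac14 .\qedhere
\]
\end{proof}

For fixed $P$, part (a) and Theorem~\ref{thm:convex} separate the worst cases of the two sparsifiers on a class that is not tied to any basis. Part (b) shows that the exponent $1/2$ in case (ii) is exact, and that some condition on the noise is needed in case (iii). Part (c) shows that sparsification can reduce the number of iterations itself. The weakness of Dense-SGD there is the familiar one of rotation-invariant methods on sparse targets \citep{ng2004}.

\section{Conclusion}
We analyzed TopK-SGD through the energy of its messages. On convex problems with bounded Hessian trace, bounded gradient moment and a bounded minimizer, the number of iterations for a fixed accuracy is $\tilde O(c^{7/8})$, while RandK-SGD needs $\Omega(c/P)$. Evenly spread curvature gives $\tilde\Theta(\sqrt c)$, and evenly spread sub-Gaussian noise then leaves only logarithms. Several questions remain open. The true exponent in the general convex case lies between $1/2$ and $7/8$. We have no non-convex bound without (B1), and no result for heterogeneous workers or for a speedup in $P$. Our bounds are also too loose in the accuracy to predict the curves of \citet{shi2019} at $c=1000$.

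\appendix
\section{Appendix}
For a random variable $X$ we write $[X]=(\E X^2)^{1/2}$. When $X^p$ also depends on the worker, $[X]=(\E\avg_p(X^p)^2)^{1/2}$.

\subsection{Variation of the Noise}
Let $\Xi_j^p=\var_j(\xi^p)$ and $\lambda=2+\log_2h$. The proof of the next lemma uses the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:noise}
Under (A2), $\E\|\Xi_j^p\|^2\le4\lambda^2h$. If the noise coordinates are conditionally sub-Gaussian with parameters $\sigma_i$, then $\E\|\Xi_j^p\|_{(k)}^2\le24\lambda^2h\ell\|\sigma\|_{(k)}^2$.
\end{lemma}
\begin{proof}
Drop $p$ and $j$. The dyadic intervals contained in $\cW_j$, counted from its left end, have at most $\lambda$ different lengths and total length at most $2h\lambda$. Every interval is a disjoint union of at most $2\lambda$ of them, and disjoint intervals use different ones. Hence
\[
\Xi_i^2\le2\lambda\sum_{\Delta\text{ dyadic}}\Big(\sum_{t\in\Delta}\xi_{t,i}\Big)^2 .
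\]
The first claim follows from the orthogonality of martingale differences.

For the second, we may ignore indices with $\sigma_i=0$. The variable $Y_\Delta=\sum_{t\in\Delta}\xi_{t,i}/(\sigma_i\sqrt{|\Delta|})$ is sub-Gaussian with parameter one, so $\E\exp(Y_\Delta^2/4)\le\sqrt2$. We have $\Xi_i^2\le4\lambda^2h\sigma_i^2Z_i$, where $Z_i$ is a fixed convex combination of the $Y_\Delta^2$. By Jensen's inequality $\E\exp(Z_i/4)\le\sqrt2$. Since $Z_i\le4\ln c+4\exp(Z_i/4)/c$,
\[
\E\|\Xi\|_{(k)}^2\le4\lambda^2h\big(4\ln c\,\|\sigma\|_{(k)}^2+4\sqrt2\,\|\sigma\|^2/c\big).
\]
Finally, $\|\sigma\|^2\le c\|\sigma\|_{(k)}^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:energy}}\label{app:prop}
\textbf{Parameters.} Let $K=\lceil(C_1B\ell\Lambda/\varepsilon)^2\rceil$, where $C_1$ is a large absolute constant. Choose
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Row & $h$ & $J_0$ & $\eta$\\\hline\hline
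(i) & $\lceil c^{1/2}\rceil K^4$ & $\lceil c^{3/8}\rceil K^2$ & $c^{-3/4}K^{-6}$\\\hline
(ii) & $\lceil c^{1/2}\rceil K$ & $\lceil B\rceil K$ & $c/T_0^2$\\\hline
(iii) & $\lceil B\ell\rceil K^2$ & $\lceil B\rceil K$ & $c/T_0^2$\\\hline
\end{tabular}
\end{center}
We use the row of the case at hand, with one exception. If row (ii) or (iii) gives $T_0>c$, then $c\le K^C$, and we use row (i) instead. In all cases $T\le c^\alpha K^C$, $\eta T_0\ge1$ and $\eta T_0^2\ge c$.

Let $\varrho=\|a\|_{(kh)}$. In row (i), $\varrho\le1$ and $h\eta\le2c^{-1/4}K^{-2}\le1$. In the other rows put $\theta^2=h^2\eta L_k$. Then $h\eta\varrho^2\le\theta^2\le B/J_0^2\le1$. So in every row
\begin{equation}\label{equ:small}
h\eta\varrho^2\le1 .
\end{equation}
Also $\lambda\le C\sqrt K$, so $\nu:=\Lambda\lambda/K\le C\varepsilon/C_1$.

\textbf{One block.} Let $\cE^*=\max_{j\le J}\cE_j$. Fix $j<J$, and write $\hat\eta=\eta_{jh}$ and $M=\nabla f(y_{j+1})$. Let $A^p$ and $\tilde v^p$ be as in Lemma~\ref{lem:energy} for worker $p$. Define
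\[
\Omega_j=\hat\eta\avg_p\Big(\sum_{t\in\cI_j}\|v_t^p\|_a+h\sum_{i\in A^p}a_i|M_i|\Big),\qquad X_j^2=\frac1h\avg_p\|\Xi_j^p\|_{(kh)}^2 ,
\]
and $\Omega_j'=\Omega_{j-1}+\Omega_j$ with $\Omega_{-1}=0$. The distance $\|x_t-y_{j+1}\|_a$ is at most $\Omega_j$ for $t\in\cI_j$, and at most $\Omega_j'$ for $t\in\cW_j$. By (A1) and (\ref{equ:taylor}), entrywise,
\[
\beta^p:=\var_j(g^p-M)\le\Xi_j^p+2h\Omega_j'\,a,\qquad |M|\le\sqrt{2\cE^*}\,a .
\]
For $t\in\cI_j$ we have $0\le\hat\eta-\eta_t\le\hat\eta/(2J_0)$. Expanding $f$ around $y_{j+1}$ by (\ref{equ:taylor}) gives
\begin{align}
F(y_{j+1})&\le F(y_j)-\hat\eta\sum_{t\in\cI_j}\ip M{\bar v_t}+\frac{\sqrt{2\cE^*}\,\Omega_j}{2J_0}+\frac{\Omega_j^2}{2}\notag\\
&\le F(y_j)-\hat\eta\sum_{t\in\cI_j}\ip M{\bar v_t}+\Omega_j^2+\frac{\cE^*}{4J_0^2}.\label{equ:descent}
\end{align}
Apply Lemma~\ref{lem:energy} to each worker, average, and multiply by $\hat\eta$. The main term is $\kappa_j-\frac12\hat\eta q_{j-1}^2$, and
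\[
\tfrac12\hat\eta q_{j-1}^2=\kappa_{j-1}\sqrt{1-h/n_{jh}}\le\kappa_{j-1}\big(1-h/(2n_{jh})\big).
\]
We split the error term into three parts. By the Cauchy--Schwarz inequality, (\ref{equ:small}) and $\kappa_j\le\cE^*$,
\begin{align*}
\hat\eta\avg_p\sum_{i\in A^p}\Xi_{j,i}^p\Big(|M_i|+\frac{|\tilde v_i^p|}h\Big)&\le\hat\eta\sqrt hX_j\Big(\varrho\sqrt{2\cE^*}+\frac{q_j}{\sqrt h}\Big)\le2X_j\sqrt{2\eta\cE^*},\\
\hat\eta\avg_p\sum_{i\in A^p}2h\Omega_j'a_i\Big(|M_i|+\frac{|\tilde v_i^p|}h\Big)&\le2\Omega_j'\Omega_j,\\
\hat\eta\avg_p\sum_{i\in A^p}\frac{(\beta_i^p)^2}{h}&\le2\eta X_j^2+8h\eta\varrho^2(\Omega_j')^2\le2\eta X_j^2+8(\Omega_j')^2 .
\end{align*}
Together with (\ref{equ:descent}), this proves both parts of (\ref{equ:friction}) with
\[
\iota_j=2X_j\sqrt{2\eta\cE^*}+2\eta X_j^2+11(\Omega_j')^2+\cE^*/(4J_0^2).
\]
Put $Y=\sqrt\eta\sum_{j<J}X_j$. Since $J_0\ge K$,
\begin{equation}\label{equ:total}
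I\le3Y\sqrt{\cE^*}+2Y^2+44\sum_{j<J}\Omega_j^2+\nu\cE^* .
\end{equation}

\textbf{The noise term.} In rows (i) and (ii), $J\sqrt\eta\le2\Lambda/K$, and Lemma~\ref{lem:noise} gives $[X_j]\le2\lambda$. In row (iii), $J\sqrt\eta=\Lambda\sqrt c/h$ and $X_j^2\le\avg_p\|\Xi_j^p\|_{(k)}^2$, so $[X_j]\le5\lambda\sqrt{hB\ell/c}$. In every row $[Y]\le5\nu$.

\textbf{The curvature term in rows (ii) and (iii).} Since $v_t^p$ is $k$-sparse and $|A^p|\le kh$,
\[
\Omega_j\le\hat\eta h\sqrt{L_k}\,q_j+h\eta\varrho^2\sqrt{2\cE^*}\le2\theta\sqrt{2\cE^*}.
\]
Hence $\sum_j\Omega_j^2\le8J\theta^2\cE^*\le8\Lambda B\cE^*/J_0\le8\nu\cE^*$.

\textbf{The curvature term in row (i).} Let $\gamma_j=1+\frac1h\avg_p\sum_{t\in\cI_j}\|g_t^p\|$, so that $[\gamma_j]\le2$. Each transmitted value is the sum of the gradient entries since the previous selection. Therefore, entrywise,
\[
\sum_{t\in\cI_j}|v_t^p|\le|\tilde v^p|+\sum_{t\in\cI_j}|g_t^p|,\qquad\sum_{t<T}|v_t^p|\le\sum_{t<T}|g_t^p| .
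\]
By (A2), $\|z\|_a\le\|z\|$ and $\|M\|\le1$. With $Q=\sqrt{2h\eta\cE^*}$, the two inequalities give
\[
\Omega_j\le Q+h\eta\gamma_j,\qquad\sum_j\Omega_j\le h\eta\sum_j\gamma_j .
\]
Consequently,
\[
\sum_j\Omega_j^2\le Q\sum_j\Omega_j+h\eta\sum_j\gamma_j\Omega_j\le2\sqrt{2\cE^*}\,(h\eta)^{3/2}\sum_j\gamma_j+(h\eta)^2\sum_j\gamma_j^2 .
\]
Here $J(h\eta)^2\le J(h\eta)^{3/2}\le6\Lambda/K\le6\nu$.

\textbf{Closing the estimate.} In every row, (\ref{equ:total}) now takes the form
\[
I\le C\nu\cE^*+U\sqrt{\cE^*}+U',\qquad U,U'\ge0,\quad[U]\le C\nu,\quad\E U'\le C\nu .
\]
By (\ref{equ:friction}) and $\cE_0\le1$ we have $\cE^*\le1+I$, so $U\sqrt{\cE^*}\le U+U^2+I/4$. The variable $I$ is finite. If $C_1$ is large enough that $C\nu\le1/4$, we get $I\le2(C\nu+U+U^2+U')$. Thus $\E I\le C\nu$ with a new constant $C$, and this is at most $\varepsilon$ for large $C_1$. \qed

\subsection{Proof of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}}\label{app:main}
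Use the parameters of Proposition~\ref{prop:energy}. Take $b=1/70$ for Theorem~\ref{thm:convex} and $b=0$ for Theorem~\ref{thm:nonconvex}. Sums over $t$ run over $0\le t<T$ unless stated otherwise. Define
\[
w_t=n_t^{b-1}-n_T^{b-1},\qquad\phi_t=\sqrt{n_t^{b-1}\eta_t}\,N_t,\qquad\Phi=\sum_t\phi_t^2,\qquad S=\sum_{j<J}hn_{jh}^{b-1}\kappa_j .
\]
Then $w_T=0$, $0\le w_t-w_{t+1}\le n_t^{b-2}$, the ratio $w_t/\eta_t$ is non-increasing, and $\Phi\le2S$. Also $w_0/\eta\le T_0^b$, because $\eta T_0\ge1$.

\textbf{Large messages dissipate energy.} Let $\Gamma_j=T_0^b+b\sum_{t<jh}w_t$. Comparison with an integral gives $(1-b)n_{jh}^b\le\Gamma_j\le2n_T^b$. By (\ref{equ:friction}),
\[
\Gamma_{j+1}\cE_{j+1}-\Gamma_j\cE_j\le b\sum_{t\in\cI_j}w_t\big(F(y_{j+1})+\kappa_j\big)-\frac{h\Gamma_j}{2n_{jh}}\kappa_{j-1}+\Gamma_j\iota_j .
\]
Sum over $j<J$. Since $n_{jh}\le2n_{(j-1)h}$, the friction terms together with the term $\Gamma_J\kappa_{J-1}$ of $\Gamma_J\cE_J$ amount to at least $(1-b)S/4$. The terms $bw_t\kappa_j$ add up to at most $bS$. For $t\in\cI_j$, (\ref{equ:taylor}) and (\ref{equ:friction}) give
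\[
F(y_{j+1})\le F(x_t)+\sqrt{2F(x_t)\iota_j}+\iota_j/2\le2F(x_t)+\iota_j .
\]
Using $b\sum_tw_t\le\Gamma_J\le2n_T^b$, we obtain
\begin{equation}\label{equ:weighted}
\Gamma_JF(x_T)+\frac{1-5b}{4}S\le T_0^b+4n_T^bI+2b\sum_tw_tF(x_t).
\end{equation}

\textbf{Small messages imply progress.} We have $\bar g_t=\bar v_t+\bar e_{t+1}-\bar e_t$, with $\bar e_0=0$ and $w_T=0$. For any vectors $z_t$, summation by parts gives
\begin{equation}\label{equ:parts}
\sum_tw_t\ip{\bar g_t}{z_t}=\sum_tw_t\ip{\bar v_t}{z_t}+\sum_t(w_t-w_{t+1})\ip{\bar e_{t+1}}{z_t}+\sum_tw_{t+1}\ip{\bar e_{t+1}}{z_t-z_{t+1}} .
\end{equation}
We will also use $\sum_tn_t^{b-5/2}\le2T_0^{b-3/2}$ and $\eta T_0^2\ge c$ in the form
\begin{equation}\label{equ:radius}
\sqrt c\sum_tn_t^{b-2}N_t\le\frac\Phi2+\frac c2\sum_t\frac{n_t^{b-3}}{\eta_t}\le\frac\Phi2+T_0^b .
\end{equation}

\textbf{The convex case.} Take $z_t=x_t-x^*$. The expectation of the left side of (\ref{equ:parts}) is at least $\E\sum_tw_tF(x_t)$. Since
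\[
\ip{\bar v_t}{z_t}=\frac{\|z_t\|^2-\|z_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2\|\bar v_t\|^2
\]
and $w_t/\eta_t$ is non-increasing, the first sum on the right is at most $(T_0^b+\Phi)/2$. By (\ref{equ:norms}), the third is at most $\Phi$. For the second we use $\|z_t\|_*\le\sqrt c+\sum_{s<t}\eta_sN_s$. The part with $\sqrt c$ is bounded by (\ref{equ:radius}). The remaining part is at most
\[
\sum_t\sum_{s<t}n_t^{b-2}N_t\eta_sN_s=\sum_t\sum_{s<t}\frac{\phi_t\phi_s}{n_t}\Big(\frac{n_s}{n_t}\Big)^{1/4-b/2}\le\sum_t\phi_t\cdot\frac1{t+1}\sum_{s\le t}\phi_s\le2\Phi .
\]
The last step uses Cauchy--Schwarz and Hardy's inequality $\sum_t(\frac1{t+1}\sum_{s\le t}\phi_s)^2\le4\sum_t\phi_t^2$. Altogether,
\[
\E\sum_tw_tF(x_t)\le\tfrac32T_0^b+4\E\Phi\le\tfrac32T_0^b+8\E S .
\]
Insert this into (\ref{equ:weighted}). The expectation of $S$ is finite by (A2), and $16b\le(1-5b)/4$, so the terms in $S$ can be dropped. Since $n_T\ge\Lambda T_0$, we get $\E F(x_T)\le3\Lambda^{-b}+5\E I$. Choose $\Lambda=\lceil(6/\varepsilon)^{70}\rceil$ and apply Proposition~\ref{prop:energy} with $\varepsilon/10$. This proves Theorem~\ref{thm:convex}.

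\textbf{The non-convex case.} Apply Proposition~\ref{prop:energy} with $1/2$ in place of $\varepsilon$. With $b=0$, (\ref{equ:weighted}) gives $\E S\le12$, so $\E\Phi\le24$. Take $z_t=\nabla f(x_t)$ in (\ref{equ:parts}). The left side has expectation $\sum_tw_t\E\|\nabla f(x_t)\|^2$. By (\ref{equ:taylor}),
\[
\ip{\bar v_t}{z_t}\le\frac{F(x_t)-F(x_{t+1})}{\eta_t}+\frac{\eta_t}2N_t^2 ,
\]
so the first sum on the right is at most $1+\Phi/2$. Since $\|z_t\|_*\le\sqrt c$, the second is at most $1+\Phi/2$ by (\ref{equ:radius}). For the third, (A1), (A2) and (B1) give
\[
\ip{\bar e_{t+1}}{z_t-z_{t+1}}\le\|\bar e_{t+1}\|_a\,\eta_t\|\bar v_t\|_a\le\sqrt c\,N_t\cdot\eta_t\sqrt{L_k}\,N_t\le\sqrt B\,\eta_tN_t^2 ,
\]
so this sum is at most $\sqrt B\,\Phi$. Finally $\sum_tw_t\ge\ln\Lambda-1$. For $\Lambda\ge3$ we conclude that
\[
\min_{t<T}\E\|\nabla f(x_t)\|^2\le\frac{50\sqrt B}{\ln\Lambda-1}.
\]
The choice $\Lambda=\lceil\exp(1+50\sqrt B/\varepsilon)\rceil$ proves Theorem~\ref{thm:nonconvex}. \qed

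\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
In this proof $n_t=t+h$, $J=T/h$, $y_j=x_{jh}$ and $M_j=\nabla f(y_{j+1})$. The update (\ref{equ:decay}) reads
\begin{equation}\label{equ:average}
n_{t+1}x_{t+1}=n_tx_t-\bar v_t/\mu .
\end{equation}
By (A1), $\|\nabla f(x)-\nabla f(y)\|_{(k)}\le L_k\|x-y\|_*$. All second moments below are finite, since the gradient is Lipschitz and the noise is sub-Gaussian. Put
\[
V=\max_{j<J}[q_j]/\mu,\qquad U=V+D .
\]

\textbf{Size of the iterates.} We have $\sum_{t\in\cI_j}[N_t]\le h[q_j]\le h\mu V$. Hence (\ref{equ:average}) gives $[\|x_t\|_*]\le V$ for $t\le T$, and so $[\|\nabla f(x_t)\|_{(k)}]\le L_kU$. For $t\in\cW_j$,
\[
(j+2)h\,(y_{j+1}-x_t)=-\big((j+1)h-t\big)x_t-\frac1\mu\sum_{s=t}^{(j+1)h-1}\bar v_s ,
\]
and therefore
\begin{equation}\label{equ:drift}
\big[\|\nabla f(x_t)-M_j\|_{(k)}\big]\le\frac{4L_kV}{j+2}.
\end{equation}
Let $\beta_j^p=\var_j(g^p-M_j)$. By Lemma~\ref{lem:noise} and (\ref{equ:drift}),
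\[
[\|\beta_j\|_{(k)}]\le\rho_j:=5\hat\sigma\sqrt h+\frac{8hL_kV}{j+2}.
\]

\textbf{Energy inequality.} By convexity and (\ref{equ:average}),
\begin{align*}
(j+2)F(y_{j+1})-(j+1)F(y_j)&\le\ip{M_j}{(j+1)(y_{j+1}-y_j)+y_{j+1}-x^*}\\
&=-\frac1{\mu h}\sum_{t\in\cI_j}\ip{M_j}{\bar v_t}-\ip{M_j}{x^*}.
\end{align*}
Since $|A|\le kh$, the error term of Lemma~\ref{lem:energy} for one worker is at most
\[
\|\beta_j\|_{(k)}\big(h\|M_j\|_{(k)}+q_j\big)+\|\beta_j\|_{(k)}^2 ,
\]
with $q_j$ computed for that worker. As $\mu\ge hL_k$, its average has expectation at most $2\mu U\rho_j+\rho_j^2$. Also $F(0)\le L_kD^2/2$. Multiply by $h$ and sum over $j<J'$, where $1\le J'\le J$. This gives
\begin{equation}\label{equ:master}
J'h\,\E F(y_{J'})+\frac{[q_{J'-1}]^2}{2\mu}\le C\Big(hL_k\cL U^2+\frac{U\hat\sigma T}{\sqrt h}+\frac{\hat\sigma^2T}{\mu}\Big)-h\sum_{j<J'}\E\ip{M_j}{x^*}.
\end{equation}

\textbf{The last term.} Choose a deterministic time $\tau$ with $\tau-1\in\cI_{J'-1}$ and $[N_{\tau-1}]\le\mu V$. We replace each $M_j$ by the gradients in its block using (\ref{equ:drift}), and we drop the fewer than $h$ terms with $t\ge\tau$. Since $\sum_{t<\tau}\bar g_t=\bar e_\tau-\mu n_\tau x_\tau$,
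\begin{equation}\label{equ:last}
-h\sum_{j<J'}\E\ip{M_j}{x^*}\le5hL_k\cL U^2+\mu VD+\mu n_\tau\E\ip{x_\tau}{x^*}.
\end{equation}
To bound $x_\tau$, use $\bar g_t=\bar u_t-\bar e_t$ and $\bar u_t=\bar v_t+\bar e_{t+1}$ to write
\[
\sum_{t<\tau}\ip{\bar g_t}{x_t-x^*}=\sum_{t<\tau}\ip{\bar u_t}{x_t-x_{t+1}}+\sum_{t<\tau}\ip{\bar v_t}{x_{t+1}}+\ip{\bar e_\tau}{x_\tau-x^*}+\mu n_\tau\ip{x_\tau}{x^*}.
\]
The left side has non-negative expectation, by convexity. Since $x_t-x_{t+1}=(x_t+\bar v_t/\mu)/n_{t+1}$, the block $\cI_j$ contributes at most $2\mu V^2/(j+1)$ to the expectation of the first sum, by (\ref{equ:norms}). The second sum is at most $-\frac12\mu n_\tau\|x_\tau\|^2$, because (\ref{equ:average}) gives
\[
\ip{\bar v_t}{x_{t+1}}\le\frac\mu2\big(n_t\|x_t\|^2-n_{t+1}\|x_{t+1}\|^2\big).
\]
The third term has expectation at most $\mu VU$. It follows that
\[
\E\|x_\tau-x^*\|^2\le\|x^*\|^2+6\cL U^2/n_\tau .
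\]
Using $n_\tau\le2T$ and $T\cL\|x^*\|^2\le D^2$, we get
\[
n_\tau\E\ip{x_\tau}{x^*}\le2n_\tau\|x^*\|^2+U\|x^*\|\sqrt{6n_\tau\cL}\le CUD .
\]

\textbf{Closing the estimate.} Let $R=D+\hat\sigma T/(\mu\sqrt h)$. Then $U\le V+R$, and $\hat\sigma^2T/\mu\le\mu R^2$ because $h\le T$. By (\ref{equ:master}) and (\ref{equ:last}), there is an absolute constant $C_2\ge1$ such that, for all $1\le J'\le J$,
\[
J'h\,\E F(y_{J'})+\frac{[q_{J'-1}]^2}{2\mu}\le C_2\big(hL_k\cL(V+R)^2+\mu R(V+R)\big).
\]
Take $C_0=8C_2$, and choose $J'$ with $[q_{J'-1}]=\mu V$. Then $V^2/2\le(V^2+R^2)/4+C_2R(V+R)$, so $V\le CR$. Now take $J'=J$ to obtain
\[
T\,\E F(x_T)\le C\mu R^2\le2C\Big(\mu D^2+\frac{\hat\sigma^2T^2}{\mu h}\Big),
\]
which is the claim. \qed

\end{document}
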